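# Ordering Unit-Cost Discriminators for a Single Extraction: The Minimum Error Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

An information extraction system can assess a candidate fact by running noisy yes/no tests, called discriminators, and a limited query budget forces it to choose among them. Downey, Etzioni, Soderland, and Weld (2004) proved that choosing optimally is NP-hard for a single extraction, using a knapsack reduction that depends on unequal costs. We show that the problem is PSPACE-complete even when all costs are equal. More strongly, for every fixed $\gamma\in(0,1)$ it is PSPACE-hard to approximate the least misclassification probability, or the least expected loss of reward, within a factor of $2^{L^{1-\gamma}}$, where $L$ is the input length in bits. A factor of $2^L$ is trivial to achieve. The hard instances have two equally likely hypotheses and conditionally independent binary tests, each usable once. Their error rates are exponentially small, so the result concerns relative rather than additive error.

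## 1. Introduction

Systems that extract facts from the Web must decide which of their extractions to believe. KnowItAll does so by issuing search queries, each of which acts as a *discriminator*, and combining the answers by Naïve Bayes. Downey et al. (2004) formalized the adaptive choice of these queries under a budget as the *discriminator ordering problem*. Answering a question of Guo (2002), they proved it NP-hard for a single extraction.

Their reduction encodes knapsack weights as costs. In their application, however, every discriminator costs one query. For that case they showed that the greedy Marginal Utility (*MU*) heuristic is optimal, provided the ranking of discriminators by marginal utility does not depend on the current belief. This leaves open the exact complexity of the problem, whether equal costs alone make it tractable, and whether it can be approximated.

In this paper, we address these questions for one extraction with prior 1/2 and unit costs. Our contributions are:

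1. We prove that the least misclassification probability and the least expected loss of reward are PSPACE-hard to approximate within $2^{L^{1-\gamma}}$, for every fixed $\gamma\in(0,1)$ (Theorem 1). The factor $2^L$ is achievable (Proposition 1).
2. We prove that the exact problem is PSPACE-complete (Theorem 2).
3. We show that, unless P = PSPACE, no deterministic polynomial-time rule for choosing the next discriminator achieves the factor $2^{L^{1-\gamma}}$ (Theorem 3). This includes *MU*.

Section 2 defines the problem. The reduction then passes through two games, from quantified formulas to a *coupon game* (Section 3), from there to a *packing game* (Section 4), and finally to discriminators (Section 5). Section 6 discusses related work, and Section 7 concludes.

## 2. The Discriminator Ordering Problem

We use the single-extraction model of (Downey et al. 2004). An extraction $\phi$ is true with prior probability $b_0\in(0,1)$. Discriminators $\delta_1,\dots,\delta_N$ return *true* or *false*, independently given the truth value of $\phi$. Each is described by a cost and two *error rates*, $\Pr(\textit{false}\mid\phi)$ and $\Pr(\textit{true}\mid\neg\phi)$.

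Numbers are written as fractions of binary integers, and $L$ is the total length of the instance. Describing our instances by precision and recall instead changes $L$ by only a constant factor.

A *policy* is a decision tree in which each path executes distinct discriminators of total cost at most $C$. All our lower bounds hold under the equal-cost assumption of Downey et al.:

**A1:** Every discriminator has cost 1.

For a leaf $\ell$, let $\mu_1(\ell)=\Pr(\ell,\phi)$ and $\mu_0(\ell)=\Pr(\ell,\neg\phi)$. The belief at $\ell$ is $b=\mu_1/(\mu_0+\mu_1)$. The reward $R$ is $b$ if $\phi$ is true and $-\beta b$ otherwise, for a penalty $\beta>0$. Summing $\mu_1b-\beta\mu_0b$ over the leaves of positive probability gives

$$E[R]=b_0-(1+\beta)\,\mathrm{Loss},\qquad \mathrm{Loss}=\sum_\ell\frac{\mu_0(\ell)\mu_1(\ell)}{\mu_0(\ell)+\mu_1(\ell)}.\tag{1}$$

Perfect knowledge of $\phi$ would earn $b_0$, so $(1+\beta)\,\mathrm{Loss}$ is the expected loss of reward. If the system classifies $\phi$ by its more probable value, it errs with probability $\mathrm{Err}=\sum_\ell\min(\mu_0(\ell),\mu_1(\ell))$. Comparing the two sums term by term,

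$$\mathrm{Loss}\le\mathrm{Err}\le2\,\mathrm{Loss}.\tag{2}$$

**Proposition 1:** A policy whose Loss and Err are within a factor $2^L$ of their minima can be found in polynomial time.

**Proof:** If some affordable discriminator has no answer that is possible under both truth values, executing it gives zero error. Otherwise, in any policy we can follow answers possible under both values to a leaf with $\mu_0,\mu_1>0$. Each of these two numbers is a product of fractions whose denominators are separate entries of the input, so each is at least $2^{-L}$. Thus every policy has $2^{-L}\le\mathrm{Err}\le1/2$ and $2^{-L-1}\le\mathrm{Loss}\le1/4$, and any policy will do. ■

## 3. Formulas As Coupon Games

Both of our games are played with perfect information between the System and an Adversary.

**Definition:** A *coupon game* consists of positive integers $m$ and $T$, a set $Z$ of integers called *coupons*, and a table $h(t,y)\in\{-2,-1,0,1\}$ for $1\le t\le T$. The coupons and the integers $y$ lie in $[-(m+1)T,(m+1)T]$. A token starts at $y_0=0$. In round $t=1,\dots,T$:

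1. The Adversary moves the token *up* to $y_t=y_{t-1}+m$ or *down* to $y_t=y_{t-1}-(m+1)$.
2. The System scores $h(t,y_t)$. It may also *cash* one coupon $z\le y_t$ that it has not cashed before, scoring a further $z+2-y_t$.

The System wins if its total score is at least 1.

Let $\Psi$ be a quantified Boolean formula with variables $x_1,\dots,x_n$, quantified in that order, and $c$ clauses of three literals each ($n,c\ge1$). Deciding whether $\Psi$ is true is PSPACE-complete (Stockmeyer & Meyer 1973).

**Lemma 1:** From $\Psi$ one can construct in polynomial time a coupon game, with polynomially bounded $m$ and $T$, that the System wins if and only if $\Psi$ is true.

**Proof:** Put $m=10n$ and $\Pi=2m+1$. The game has $n+5c$ *epochs* of $\Pi$ rounds each. Round $\Pi-2$ of an epoch is its *preview*, and round $\Pi$ is its *end*.

Modulo $\Pi$ we have $y_t\equiv mt$ and $-2m\equiv1$. Hence $y_t$ has the form $\Pi j$ exactly at ends, and the form $\Pi j+1$ exactly at previews. In either case we call $j$ the *address* of the token.

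Give the literal $x_i$ the address $2i-1$ and the literal $\neg x_i$ the address $2i$. The literal with address $j$ has the coupon $\Pi j$. This coupon is worth 1 at a preview with address $j$, worth 2 at an end with address $j$, and worth at most 0 at any other time it can be cashed.

An epoch with $u$ up moves changes the end address by $u-m-1$, which is at most $m+1$ in absolute value. Conversely, let $|e|\le m-1$. Making $m+e$ up moves in the first $\Pi-2$ rounds changes the address by $e$ at the preview. One up and one down move then keep this address at the end, and we call this a *direct move*. Two up moves instead increase it by one.

We now define $h$. It is zero except at ends and at the previews mentioned below. At those rounds it equals 1 unless the address is *permitted*. The permitted addresses are as follows.

- **Epoch $i\le n$, with $x_i$ universal.** The end permits $2i-1$ and $2i$, both with $h=-2$.
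- **Epoch $i\le n$, with $x_i$ existential.** The preview permits only $2i-1$, with $h=0$. The end permits $2i-1$ with $h=-1$, and $2i$ with $h=-2$.
- **Clause epochs.** Each clause has a block of five epochs. Their ends permit, respectively, $7n$, the addresses of the clause's three literals, and $-7n$. They all also permit $14n$ and $-14n$, except that $14n$ is not permitted in the last epoch of the game. All these have $h=0$.

*If every end address is permitted, then the token ends epochs at all three literals of some clause, within that clause's block.* Indeed, the last address is negative, so consider the first negative end address. It follows a positive one, so it cannot be $-14n$. It is therefore $-7n$, in the fifth epoch of a block. The fourth epoch of that block did not end at $14n$, so it ended at its literal. Both $14n$ and $-14n$ are at distance at least $12n>m+1$ from every literal, so the third and second epochs also ended at their literals.

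*Suppose $\Psi$ is true.* Regard the literal at which epoch $i\le n$ ends as false. In an existential epoch the System consults a winning strategy for $\Psi$, choosing arbitrarily if an earlier epoch has already had a positive score. If it wants $x_i$ false and the preview address is $2i-1$, it cashes the coupon of $x_i$ there. At every end with a permitted address, it cashes the coupon of that address if one remains. It cashes nothing else.

A universal epoch then scores 0 if its end is permitted, and 1 otherwise. An existential epoch scores at least 1 if its preview or end is not permitted. Its remaining scores are:

| System wants | End at $x_i$ | End at $\neg x_i$ |
|---|---|---|
| $x_i$ false | $1-1=0$ | $1+2-2=1$ |
| $x_i$ true | $2-1=1$ | $2-2=0$ |

Clause epochs also have nonnegative scores. Suppose every epoch scores 0. Then all end addresses are permitted, the assignment follows the winning strategy, and no coupon of a true literal is cashed. But the token visits all literals of some clause. One of them is true, and the System cashes its coupon for 2, a contradiction. So the System wins.

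*Suppose $\Psi$ is false.* The Adversary follows a winning strategy of the universal player. In a universal epoch it moves directly to the literal it wants false. In an existential epoch it brings the preview to $2i-1$. If the coupon of $x_i$ has been cashed by the close of that round, it sets $x_i$ false and ends at $2i-1$. Otherwise it sets $x_i$ true and ends at $2i$.

The resulting assignment falsifies some clause. Using direct moves, the Adversary goes to $7n$ and, if necessary, waits at $14n$ for that clause's block. There it visits $7n$, the three literals, and $-7n$, and afterwards it stays at $-14n$. No move exceeds $9n\le m-1$, and every address is permitted.

Coupons of true literals earn at most 0 in this play. If an existential $x_i$ is false, its coupon was cashed no later than the first visit to its address, a preview. It earned at most 1, against $h=-1$ in its epoch. Every other false literal's coupon earns at most 2, against $h=-2$ in its epoch. The total is therefore at most 0. ■

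## 4. Coupon Games As Packing Games

**Definition:** A *packing game* consists of a list of *jobs*, two bins of capacities $K_1$ and $K_2$, and a number of steps $C$. A job is a pair $(a_1,a_2)$ of positive integers. In each of at most $C$ steps, the System offers an unused job and the Adversary places it in a bin. In bin $i$ the job takes up space $a_i$. The System wins if some bin *overflows*, meaning that its load exceeds its capacity.

**Lemma 2:** From a coupon game one can construct a packing game with the same winner. The running time, the number of jobs, and the values of all integers are polynomial in $m$ and $T$.

The bound on the values matters because job sizes will become exponents of probabilities. The rest of this section proves the lemma.

The difficulty is that every job is available at every step for the same price, so the sizes alone must dictate the order of play. We arrange that the load of bin 2 records the token's position. Jobs keyed to that load become relevant whenever the token returns, and serve as coupons. The load of bin 1 records the time as well, and jobs keyed to it pay $h(t,y)$.

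### The Jobs

Define

$$W=(m+1)T+2,\qquad E=4T^2W,\qquad G=2EW,\qquad \Lambda=10TE,$$

$$f=G-(m+1)E,\qquad U=(3T+\tfrac12)\Lambda,\qquad V=G+f+WT(T+1).$$

For each integer $z$ with $|z|\le W-2$, let $\theta_z=G+Ez$. For integers $1\le t\le T$, $0\le d\le t$ and $|\sigma|\le TW$, let $y=mt-(2m+1)d$, which is the position after $t$ rounds with $d$ down moves. Put

$$\theta_{t,d,\sigma}=(3t-1)\Lambda+(d+t-1)E+\sigma,$$

$$\eta_{t,d,\sigma}=2Wt-y+h(t,y)+\begin{cases}0&\text{if }t<T,\\ G-Ey+\sigma&\text{if }t=T.\end{cases}$$

For a large integer $M$ fixed below, the game has

$$C=5T+1,\qquad K_1=3MC+2M+U,\qquad K_2=2MC+3M+V,$$

and the jobs in Table 1.

| Job | Size in bin 1 | Size in bin 2 | Copies | Short bin |
|---|---|---|---|---|
| $F$ | $5M+\Lambda$ | $5M+f$ | $T+1$ | none |
| $P$ | $5M+\Lambda+E$ | $7M/2$ | $C$ | 2 |
| $Q$ | $7M/2$ | $5M+G+mE$ | $C$ | 1 |
| $X_z$ | $5M+\Lambda+z$ | $4M+V+1-\theta_z$ | $C$ | 2 |
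| $X_z^*$, for $z\in Z$ | $5M+\Lambda+z+2$ | $4M+V+1-\theta_z$ | 1 | 2 |
| $Y_{t,d,\sigma}$ | $4M+U+1-\theta_{t,d,\sigma}$ | $5M-G+\eta_{t,d,\sigma}$ | 1 | 1 |
| $I_1$ | $3M$ | $K_2+1$ | $C$ | 1 |
| $I_2$ | $K_1+1$ | $2M$ | $C$ | 2 |

*Table 1: The jobs. An "$X$ job" is either $X_z$ or $X_z^*$. We call $I_1$ and $I_2$ fillers.*

Let $H$ be the largest absolute value among $U$, $V$, and the quantities added to $4M$ or $5M$ in the table. It does not depend on $M$. Set $M=100CH$. All sizes are then positive integers of polynomial value.

A placement of size $5M+e$, as shown in the table, is *long*, and $e$ is its *excess*. We need three facts.

**J1:** In the lexicographic order of $(t,d,\sigma)$, the number $\theta_{t,d,\sigma}$ is strictly increasing and $\eta_{t,d,\sigma}$ is nondecreasing.

For $\theta$ this follows from $E>2TW$ and $3\Lambda>TE+2TW$. For $\eta$, the part $2Wt-y+h$ lies in $[(2t-1)W,(2t+1)W]$. Raising $d$ by one raises $-y$ by $2m+1\ge3$ and lowers $h$ by at most 3. The extra term at $t=T$ is nonnegative, and it increases in $(d,\sigma)$ because $E>2TW$.

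**J2:** Every excess in bin 1 is at most $\Lambda+E$, the excess of $P$. The excess of each $Y$ job is at most that of $Q$.

The first statement holds because $z+2\le W\le E$. The second holds because $\eta\le(3T+1)W+G+E(W-2)\le2G$.

**J3:** A sum of values $\eta_{t,d,\sigma}$, with at most one for each $t<T$, lies in $[0,E)$.

Indeed, its terms are nonnegative and $\sum_{t<T}(2t+1)W<T^2W$.

### Slack and Types

With $r$ steps remaining, define the *slacks*

$$p=(\text{free space in bin 1})-3Mr,\qquad q=(\text{free space in bin 2})-2Mr.$$

A placement in bin 1 changes $(p,q)$ to $(p+3M-a_1,\ q+2M)$. A placement in bin 2 changes it to $(p+3M,\ q+2M-a_2)$. No bin has overflowed while $p,q\ge0$.

**Claim 1:** (a) If a slack is negative and no filler has been used, the System wins. (b) If $p,q\ge0$ and $p+q\ge5M+(r+1)H$, the Adversary wins.

**Proof:** (a) If $p<0$, the System offers $I_1$ at every remaining step. Placing it in bin 2 overflows that bin. Placing it in bin 1 leaves $p$ unchanged, and $p<0$ at $r=0$ is an overflow. The case $q<0$ is symmetric.

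(b) We show that the Adversary can maintain the condition. It places fillers in their short bins, which lowers neither slack. Any other job has both sizes at most $5M+H$. When $r\ge1$, either $p\ge2M+H$ or $q\ge3M+H$. Using the corresponding bin keeps both slacks nonnegative and lowers their sum by at most $H$. ■

Suppose all placements so far have been long. Let $A$ and $B$ be the total excesses in bins 1 and 2. Then

$$p=sM+U-A,\qquad q=(5-s)M+V-B.\tag{3}$$

Here the *type* $s$ starts at 2, falls by 2 with each placement in bin 1, and rises by 3 with each placement in bin 2. Both $|U-A|$ and $|V-B|$ are at most $(C+1)H\le M/50$. We will only meet types $0,\dots,5$.

Call a job other than $F$ *blocked* if placing it in its short bin would make that bin's slack negative. Substituting (3) gives Table 2.

| Job | Slack of the short bin after placement | Blocked exactly when |
|---|---|---|
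| $P$ | $(7/2-s)M+V-B$ | $s\ge4$ |
| $Q$ | $(s-1/2)M+U-A$ | $s=0$ |
| $X_z$, $X_z^*$ | $(3-s)M+\theta_z-B-1$ | $s\ge4$, or $s=3$ and $\theta_z\le B$ |
| $Y_{t,d,\sigma}$ | $(s-1)M+\theta_{t,d,\sigma}-A-1$ | $s=0$, or $s=1$ and $\theta_{t,d,\sigma}\le A$ |

*Table 2: Blocked jobs. Fillers are not blocked when $p,q\ge0$.*

**Claim 2:** If (3) holds with $p,q\ge0$, and the System offers an unblocked job other than $F$, then the Adversary wins.

**Proof:** The Adversary uses the short bin, where the job has size at most $4M+H$. Both slacks stay nonnegative, and their sum becomes at least

$$(5M-M/25)+5M-(4M+H)\ge5M+(C+1)H.$$

Claim 1(b) applies. ■

### Intended Plays

An *intended play* spends five steps on each round $t$ of the coupon game, as in Table 3, and then offers $F$ at step $C$. We write $\Lambda+\xi_t$ for the excess of the $X$ job in round $t$, and put $\sigma_t=\xi_1+\dots+\xi_t$, so that $|\sigma_t|\le TW$. Let $d_t$ be the number of down moves in the first $t$ rounds, and abbreviate $\eta_t=\eta_{t,d_t,\sigma_t}$.

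| Step | Type before the step | Job | Bin |
|---|---|---|---|
| 1 | 2 | $F$ | 1 (an up move) or 2 (a down move) |
| 2, after up | 0 | $Q$ | 2 |
| 2, after down | 5 | $P$ | 1 |
| 3 | 3 | $X_z$ or $X_z^*$, with $z\le y_t$ | 1 |
| 4 | 1 | $Y_{t,d_t,\sigma_t}$ | 2 |
| 5 | 4 | $P$ | 1 |

*Table 3: One round of an intended play. It returns to type 2.*

Steps 1 and 2 together add $G+E(y_t-y_{t-1})$ to $B$, and step 4 adds $-G+\eta_t$. Hence, just before step 3 of round $t$,

$$B=G+Ey_t+\sum_{j<t}\eta_j.\tag{4}$$

By J3, at this point $\theta_z\le B$ if and only if $z\le y_t$.

Steps 1 and 2 together add $\Lambda$ to $A$ after an up move, and $\Lambda+E$ after a down move. Step 3 adds $\Lambda+\xi_t$, and step 5 adds $\Lambda+E$. Hence, just before step 4,

$$A=\theta_{t,d_t,\sigma_t}.\tag{5}$$

By Table 2, every job other than $F$ in an intended play is therefore blocked when it is offered.

Define

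$$S=\sum_{t=1}^T\bigl(\xi_t-y_t+h(t,y_t)\bigr).$$

After round $T$ we have $A=3T\Lambda+(d_T+T)E+\sigma_T\ge3T\Lambda$, and

$$B=Ey_T+\sum_{t\le T}\eta_t=G+WT(T+1)+S=V-f+S.\tag{6}$$

Placing the last $F$ in bin 1 leaves free space $U-A-\Lambda<0$. Placing it in bin 2 leaves free space $V-B-f=-S$.

### Equivalence of the Games

**Proof of Lemma 2:** *Suppose the System wins the coupon game.* It follows Table 3, reading the placements of $F$ as moves of the token. At step 3 it offers $X_z^*$ if its coupon strategy cashes $z$, and $X_{y_t}$ if the strategy cashes nothing. Table 1 supplies enough copies.

If the Adversary ever uses a short bin, a slack becomes negative and Claim 1(a) applies. Otherwise the play is intended, and $S$ equals the coupon score, which is at least 1. The last $F$ then overflows whichever bin receives it.

*Suppose the Adversary wins the coupon game.* We give a strategy that keeps $p,q\ge0$. By Claim 2 we need only consider offers of $F$ or of a blocked job. In particular, only $F$ is offered at type 2.

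The Adversary uses bin 2 at types 0 and 1, and bin 1 at types 3, 4 and 5. By Table 2 these placements are long. They lead to types in $\{1,2,3,4\}$, where both slacks are positive by (3). The types thus follow Table 3, and type 2 occurs before exactly $T+1$ steps of a full play. It remains to choose the bins at those steps.

Placing $F$ in bin 1 at step 1 of any round $t\le T$ is safe. At most $3T$ jobs have then entered bin 1, so J2 gives

$$p=U-A\ge U-3T(\Lambda+E)=2TE>0.$$

If the System ever offers $F$ at a type other than 2, the Adversary uses bin 1 at all later steps of type 2. There are only $T+1$ copies of $F$. Unless the System stops, it must therefore offer another job at type 2 no later than step $C$, and it loses by Claim 2.

As long as $F$ has been offered only at type 2, the Adversary simulates an intended play and a play of the coupon game. Let $\hat A$ and $\hat B$ be the total excesses in the intended play. It maintains $A\le\hat A$ and $B\le\hat B$ as follows.

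- **Step 1.** It makes the move prescribed by its winning coupon strategy, in both the real and the simulated plays. An up move is safe, as shown above. After a down move, $\hat B$ already has the value (4). So $B\le\hat B<G+EW\le V$, and $q=V-B>0$.
- **Steps 2 and 5.** The intended play uses $P$ or $Q$. By Table 2 and J2, the real job has no larger excess.
- **Step 3.** The real job is an $X$ job with $\theta_z\le B\le\hat B$, so $z\le y_t$. The intended play uses the same job. If it is $X_z^*$, coupon $z$ is cashed in the coupon play, which is legal because the job has one copy. Otherwise nothing is cashed.
- **Step 4.** The real job is a $Y$ job whose $\theta$ is at most $A\le\hat A=\theta_{t,d_t,\sigma_t}$. By J1 its excess is at most that of the intended job.

In each round, $\xi_t-y_t$ equals the gain from the coupon if one is cashed, and is at most 0 otherwise. So $S$ is at most the coupon score, which is at most 0. By (6), $B\le\hat B\le V-f$ after round $T$, and the last $F$ fits in bin 2. ■

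## 5. Jobs As Discriminators

We now turn each job into a discriminator, reading its two sizes as the exponents of its two error rates.

**Theorem 1:** Fix $\gamma\in(0,1)$. Consider single-extraction instances with prior 1/2 that satisfy **A1** and whose error rates are powers of 1/2. Given such an instance of length $L$ and a rational $\tau>0$, it is PSPACE-hard to distinguish the following cases:

- Some policy has $\mathrm{Loss}\le\mathrm{Err}\le\tau$.
- Every policy has $\mathrm{Err}\ge\mathrm{Loss}>2^{L^{1-\gamma}}\tau$.

**Proof:** Apply Lemmas 1 and 2 to $\Psi$. Multiply the sizes and capacity of bin 1 by $K_2$, and those of bin 2 by $K_1$. The winner is unchanged, all values remain polynomially bounded, and both capacities equal $K=K_1K_2$.

Let $\varepsilon=2^{-\lambda}$, for an integer $\lambda\ge2C+6$ chosen below. For each job $(a_1,a_2)$, create a discriminator of cost 1 with

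$$\Pr(\textit{false}\mid\phi)=\varepsilon^{a_1},\qquad\Pr(\textit{true}\mid\neg\phi)=\varepsilon^{a_2}.$$

The budget is $C$. Identify the answer *false* with bin 1 and the answer *true* with bin 2. Policies are then exactly the System's strategies in the packing game, and their leaves are its plays.

Consider a leaf with loads $w_1$ and $w_2$. The probability $\mu_1$ is $\frac12\varepsilon^{w_1}$ times at most $C$ factors in $[1-\varepsilon,1]$. The same holds for $\mu_0$ with $w_2$. Since $C\varepsilon\le1/2$,

$$\tfrac14\,\varepsilon^{\max(w_1,w_2)}\le\min(\mu_0,\mu_1)\le\tfrac12\,\varepsilon^{\max(w_1,w_2)}.\tag{7}$$

Set $\tau=2^{C-1}\varepsilon^{K+1}$. If $\Psi$ is true, some policy has an overflow at each of its at most $2^C$ leaves, and (7) gives $\mathrm{Err}\le\tau$.

On the other hand, by (2) and (7), any policy that has a leaf without overflow satisfies

$$\mathrm{Loss}\ge\varepsilon^K/8=2^{\lambda-C-2}\,\tau.\tag{8}$$

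If $\Psi$ is false, every policy has such a leaf.

Finally, the instance has length $L\le D\lambda$, for a polynomially bounded integer $D\ge C+3$ that can be computed from the packing game. Choose $\lambda=(2D)^{\lceil1/\gamma\rceil}$. The reduction takes polynomial time, and

$$L^{1-\gamma}\le D\lambda^{1-\gamma}\le\lambda/2<\lambda-C-2.\qquad■$$

### The Exact Problem

**Theorem 2:** Deciding whether a single-extraction instance has a policy with expected reward at least a given rational is PSPACE-complete. Hardness holds under **A1**, with prior 1/2, for every fixed rational $\beta>0$.

**Proof:** Hardness follows from Theorem 1 and (1), using the threshold $\frac12-(1+\beta)\tau$.

Membership needs some care, because Loss can be a sum of exponentially many fractions with different denominators. For a history $\ell$, let $v(\ell)$ be the least contribution to Loss of a subtree rooted at $\ell$. Then

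$$v(\ell)=\min\Bigl\{\frac{\mu_0(\ell)\mu_1(\ell)}{\mu_0(\ell)+\mu_1(\ell)},\ \min_\delta\bigl[v(\ell,\delta{=}\textit{true})+v(\ell,\delta{=}\textit{false})\bigr]\Bigr\},$$

where $\delta$ ranges over the unused affordable discriminators, and $0/0$ is read as 0. This recursion has depth at most $N$.

Represent its values as unreduced fractions. Their length grows by at most a constant factor per level, so it is $2^{O(L)}$. Integer addition, multiplication and comparison take space logarithmic in the length of their inputs. Any bit of $v(\ell)$ can therefore be computed in polynomial space, given access to the bits of the values one level down. We recompute those bits whenever they are needed. Over $N$ levels, and one final comparison with the threshold, the total space is polynomial. ■

If $\beta$ is part of the input, even the sign of the optimal reward is PSPACE-hard to determine. Take $1+\beta=8\varepsilon^{-K}$ in the proof of Theorem 1. By (1), the optimal reward is at least $1/4$ when $\Psi$ is true, and at most $-1/2$ when it is false.

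### Efficient Policies

A heuristic such as *MU* chooses actions without evaluating its own Loss, so Theorem 1 does not immediately apply to it. Define an *efficient rule* to be a deterministic polynomial-time algorithm that, given an instance and the answers so far, names the next discriminator or stops.

**Theorem 3:** Fix $\gamma\in(0,1)$. Suppose an efficient rule achieves Loss within a factor $2^{L^{1-\gamma}}$ of the minimum on all instances of the kind in Theorem 1. Then P = PSPACE. The same holds with Err in place of Loss.

**Proof:** Run the rule on the instance built from $\Psi$. If $\Psi$ is true, either guarantee gives $\mathrm{Loss}\le2^{L^{1-\gamma}}\tau$. By (8), every leaf of the rule's policy then has an overflow.

We derive from this policy a polynomial-time strategy for the existential player of $\Psi$. Play the Adversary of Lemmas 1 and 2 against it for the first $n$ epochs, taking the universal values from the opponent as they are revealed. This fixes each existential value before any later universal value is needed. If the policy stops, offers an unblocked job other than $F$, or offers $F$ at a type other than 2, abort and set the remaining existential variables to false.

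The Adversary's argument in Lemma 1 uses only that the resulting assignment falsifies a clause. Its argument in Lemma 2 uses only that the simulated coupon score is at most 0. Hence an abort or a falsifying assignment would extend to a leaf without overflow. The derived strategy therefore wins whenever $\Psi$ is true.

Now write $\neg\Psi$ in the same normal form, by exchanging the quantifiers and converting the negated matrix to 3-CNF with new innermost existential variables. Derive a strategy for this formula in the same way, and play the two strategies against each other on $x_1,\dots,x_n$. The strategy belonging to the true formula wins. Thus the resulting assignment satisfies the clauses of $\Psi$ if and only if $\Psi$ is true, which decides $\Psi$ in polynomial time. ■

## 6. Related Work

The closest result is Theorem 1 of (Downey et al. 2004), whose model and reward we use unchanged. Their instances have perfect precision and become trivial when costs are equal. We know of no published hardness result for their single-extraction problem under **A1**.

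Krause and Guestrin (2009) show that computing value of information is #P-complete in Naïve Bayes models, and that optimizing it is $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees. The class variable in their Naïve Bayes construction has a number of values that grows with the input, whereas ours has two. More recent hardness results concern correlated features (Guan, Raman, & Fang 2026) or experiments described by samplers (Liu 2026).

Finite-horizon POMDPs are PSPACE-complete (Papadimitriou & Tsitsiklis 1987) and hard to approximate (Lusena, Goldsmith, & Mundhenk 2001). Those reductions are free to design the states and transitions. Here the only hidden state is one unchanging bit, and the reduction controls just two numbers per test.

When tests may be repeated without limit, Hayashi (2009) shows that adaptivity does not improve the asymptotic error exponent for two hypotheses. It can still help over a finite horizon (Harrow et al. 2010). Our gap is a finite-horizon effect: it is large as a ratio of errors but small relative to their exponent.

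Our proof also draws on several established ideas. The packing game is a form of the Rényi–Ulam liar game (Pelc 2002) with two candidates, question-dependent lie costs, and questions that cannot be repeated. Weighted lies are studied in (Ahlswede, Cicalese, & Deppe 2008), and the use of such games for noisy channels with feedback goes back to Berlekamp (1968). Recording an assignment in consumed resources and then checking one clause follows the reduction to Geography in (Schaefer 1978). Recomputing bits to save space, as in Theorem 2, is standard (e.g. Borodin 1977).

## 7. Conclusions & Future Work

Ordering discriminators is PSPACE-complete for one extraction and equal costs. In the same setting, the least error and the least loss of reward are PSPACE-hard to approximate within $2^{L^{1-\gamma}}$, while a factor $2^L$ is trivial. Unless P = PSPACE, the belief-independent ranking assumed by Downey et al. cannot simply be dropped by replacing *MU* with a better efficient rule.

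Our instances have exponentially small error rates. For fixed $\beta$, they do not rule out approximating the reward within an inverse-polynomial additive error. They also leave open the complexity of the unit-cost problem when all error rates are bounded away from zero. Both questions are natural next steps toward the discriminators found in practice.
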